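# Robustness Certificates for Implicit Neural Networks Do Not Need Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit neural networks act as networks of infinite depth. When their weight matrix has weighted $\ell_\infty$ matrix measure below one, a mixed monotone embedded network certifies their robustness. The standard iteration for this certificate can take exponentially many steps, which leaves room for an exponential advantage over feedforward networks.

We prove that there is no such advantage. For every such network with $n$ neurons, we construct a feedforward network whose ordinary interval bounds match the embedded certificate to relative accuracy $1/\Lambda$, simultaneously on all boxes in a bounded domain. Its size is polynomial in $n$ and $\Lambda$ with ReLU units, and polynomial in $n$ and $\log\Lambda$ with general slope-restricted units. Neither bound depends on the weights, the input dimension or the contraction rate. The main tool is an order-preserving reformulation of the equilibrium equation that has contraction factor $1-1/(2n)$, however weak the original contraction is.

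## 1 Introduction

An implicit neural network defines its hidden state by a fixed-point equation (Bai et al., 2019; El Ghaoui et al., 2021). Jafarpour, Abate, Davydov, Bullo and Coogan (2022) showed that one condition on the weight matrix gives both well-posedness and a robustness certificate. The certificate is the equilibrium of an embedded network that maps input boxes to output boxes. Part of their motivation was empirical evidence that implicit models are more robust than feedforward ones.

This paper asks whether feedback enlarges what a small network can certify. For their class of networks, we show that the gain is at most polynomial.

Truncating the fixed-point iteration does not prove this, because weights with $k$ bits can make it run for $2^k$ steps. Simulating a faster solver does not prove it either. A simulation reproduces the function, whereas interval bounds depend on how the function is computed, and cancellations can make them useless. We need an acceleration in which every operation preserves order.

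### Related works

**Interval bounds for implicit models.** Interval bound propagation (IBP) is a standard certificate for feedforward networks (Gowal et al., 2018). Wei and Kolter (2022) extended it to equilibrium models. Jafarpour et al. (2022) and Davydov et al. (2022) showed that the embedded network of a feedforward network coincides with IBP. The latter paper also compares the embedded network with weight-tied unrolling, and is the closest work to ours. We prove the converse inclusion up to polynomial size.

**Expressive power.** Baader et al. (2020) proved universal approximation by IBP-certified networks, with size exponential in the input dimension. Liu et al. (2025) study how the expressive power of implicit models grows with the number of iterations. Fixed points of $\ell_\infty$ contractions can now be approximated in polynomial time (see Fearnley, 2026), but this gives no control of interval bounds. In general, order-preserving computation can be far more expensive than unrestricted computation (Tardos, 1988; Mikulincer and Reichman, 2022).

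**Techniques.** We use state elimination for Markov chains, as in optimal stopping (Sonin, 1999) and in planning with macro-actions (Hauskrecht et al., 1998). Lemma 4 stores a small signal on top of a large monotone one, an idea found in Rosenbloom (1997) and Hrubeš (2020). The random subsets in Lemma 5 follow Kyng et al. (2016).

### Contributions

Theorem 2 removes the feedback from every network covered by the mixed monotone contractive approach and keeps its certificate. We know of no earlier construction whose size is subexponential in the description length of the network. The proof rests on Theorem 3, which gives every diagonally dominant system with monotone scalar nonlinearities a contraction rate that depends only on its dimension. Corollary 6 transfers the result to certified classification.

## 2 Mathematical preliminaries

**Vectors and matrices.** Inequalities are entrywise, and $\|\cdot\|$ is the $\ell_\infty$ norm or its induced norm. For $\eta>0$, let $[\eta]=\operatorname{diag}(\eta)$, $\|x\|_\eta=\|[\eta]^{-1}x\|$, and
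$$\mu_\eta(A)=\max_i\Big(A_{ii}+\sum_{j\ne i}|A_{ij}|\,\eta_j/\eta_i\Big).$$
Write $B^+=\max(B,0)$ and $B^-=\min(B,0)$. The matrix $\lfloor A\rfloor$ keeps only the negative off-diagonal entries of $A$, and $\lceil A\rceil=A-\lfloor A\rfloor$. An activation $\mathbb R\to\mathbb R$ is *admissible* if it is nondecreasing and 1-Lipschitz.

**Feedforward networks.** A feedforward network is a finite sequence of units. Each unit applies an admissible activation to an affine function of the inputs and the earlier units. The *size* is the number of units. After rescaling the weights, any nondecreasing Lipschitz function can serve as an activation.

IBP assigns to the unit $\sigma(\omega a+\beta)$ the interval
$$\big[\sigma(\omega^+\underline a+\omega^-\overline a+\beta),\ \sigma(\omega^+\overline a+\omega^-\underline a+\beta)\big].$$
A *ReLU network* uses only the activations $\max(t,0)$, $\min(t,0)$ and $t$. The last two can be written as $-\mathrm{ReLU}(-t)$ and $\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$ without changing any bound. Where stated, we also allow *pooling units*, which take the maximum or minimum of two earlier units. IBP applies them to each endpoint.

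A *monotone circuit* is a feedforward network $\mathcal C$ with nonnegative weights. On the box $[\underline w,\overline w]$, IBP returns exactly $[\mathcal C(\underline w),\mathcal C(\overline w)]$.

**Exit distributions.** Call $M\in\mathbb R^{N\times N}$ *dominant* if its off-diagonal entries are nonpositive and $M\mathbf 1>0$. For nonempty $U\subseteq\{1,\dots,N\}$, the matrices
$$G^U=(M_{UU})^{-1},\qquad Q^U=-G^UM_{UU^c}$$
exist and are nonnegative. For all $z\in\mathbb R^N$ and $h\in U$,
$$z_h=\sum_{j\in U}G^U_{hj}(Mz)_j+\sum_{j\notin U}Q^U_{hj}z_j. \tag{1}$$
Consider the Markov chain that jumps from $i$ to $j\ne i$ with probability $-M_{ij}/M_{ii}$, and otherwise to an absorbing vertex $\partial$. Started at $h$, it leaves $U$ at $j$ with probability $Q^U_{hj}$, and at $\partial$ with the remaining probability. This *exit distribution* has at most $N$ atoms, so one of them has mass at least $1/N$.

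## 3 Implicit neural networks

We consider the network
$$x=\Phi(Ax+Bu+b),\qquad y=Cx+c, \tag{2}$$
where $x\in\mathbb R^n$ and $\Phi$ applies an admissible activation $\phi_i$ to coordinate $i$. We assume throughout that $\mu:=\mu_\eta(A)<1$ for some $\eta>0$. For an input box $[\underline u,\overline u]$, the embedded network is
$$\begin{aligned}
\underline x&=\Phi(\lceil A\rceil\underline x+\lfloor A\rfloor\overline x+B^+\underline u+B^-\overline u+b),\\
\overline x&=\Phi(\lceil A\rceil\overline x+\lfloor A\rfloor\underline x+B^+\overline u+B^-\underline u+b).
\end{aligned}\tag{3}$$
By Theorem 1 of Jafarpour et al. (2022), both (2) and (3) have unique solutions, and $\underline x\le x\le\overline x$ whenever $\underline u\le u\le\overline u$.

Fix a family $\mathcal B$ of boxes inside a bounded set, for example all boxes in the unit cube. Let $R>0$ bound $\|\underline x\|_\eta$ and $\|\overline x\|_\eta$ over $\mathcal B$. A feedforward network with $n$ outputs *reproduces the certificate within $\varepsilon$* if, for every box in $\mathcal B$, its lower and upper IBP bounds are within $\varepsilon$ of $\underline x$ and $\overline x$ in $\|\cdot\|_\eta$. On one-point boxes, this says that it approximates the function (2).

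**Monotone form.** Let $N=2n$ and $D=I_2\otimes[\eta]$, and put
$$P=D^{-1}\begin{bmatrix}\lceil A\rceil&-\lfloor A\rfloor\\-\lfloor A\rfloor&\lceil A\rceil\end{bmatrix}D,\qquad
w(\underline u,\overline u)=D^{-1}\begin{bmatrix}B^+\overline u+B^-\underline u+b\\-(B^+\underline u+B^-\overline u+b)\end{bmatrix}.$$
Define admissible activations $\psi_i(p)=\phi_i(\eta_ip)/\eta_i$ and $\psi_{n+i}(p)=-\phi_i(-\eta_ip)/\eta_i$. For $z=D^{-1}(\overline x,-\underline x)$, equation (3) becomes
$$z=\Psi(Pz+w). \tag{4}$$
The off-diagonal entries of $P$ are nonnegative and its row sums are at most $\mu$. Hence $M=I-P$ is dominant. By the theorem just quoted, (4) has a unique solution $z^*(w)$ for every $w\in\mathbb R^N$.

Let $W$ be the bounded set of all vectors $w(\underline u,\overline u)$ and $w(\overline u,\underline u)$ with $[\underline u,\overline u]\in\mathcal B$. Exchanging the two lines of (3) gives
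$$z^*(w(\overline u,\underline u))=D^{-1}(\underline x,-\overline x).$$
Thus $\|z^*(w)\|\le R$ on $W$.

**Lemma 1 (Reduction to monotone circuits).** *Suppose that a monotone circuit $\mathcal C$ satisfies $\|\mathcal C(w)-z^*(w)\|\le\varepsilon$ on $W$. Then adding $O(n)$ linear units gives a network that reproduces the certificate within $\varepsilon$.*

*Proof.* Feed $\mathcal C$ with the $N$ linear units $D^{-1}(Bu+b,\,-Bu-b)$. Their IBP interval is $[w(\overline u,\underline u),\,w(\underline u,\overline u)]$, and IBP evaluates $\mathcal C$ at these two endpoints. The first $n$ coordinates of $z^*$ at the endpoints are $[\eta]^{-1}\underline x$ and $[\eta]^{-1}\overline x$. It remains to multiply the first $n$ outputs by $[\eta]$. ∎

## 4 Robustness certificates without feedback

**Theorem 2 (Removal of feedback).** *Consider the network (2) with $n\ge2$ and $\mu_\eta(A)<1$. Let $\Lambda=R/\varepsilon\ge2$. Its certificate is reproduced within $\varepsilon$ by*

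*(i) a ReLU network of size $O(n^4\Lambda^2\log\Lambda)$;*

*(ii) a feedforward network with admissible activations, of size $O(n^3\log^2(n\Lambda))$.*

*If every $\phi_i$ is the ReLU, it is also reproduced within $\varepsilon$ by*

*(iii) a network of linear and pooling units, of size $O(n^3\log\Lambda)$;*

*(iv) a ReLU network of size $n^{O(\log n)}\log\Lambda$.*

*All implied constants are absolute.*

The proof uses three tools, which we develop first.

### A uniform contraction rate

Let $M$ be dominant and fix a vertex $h$. We order vertices greedily, starting from $v_1=h$. Given $U_k=\{v_1,\dots,v_k\}$, let $v_{k+1}$ be a most likely exit point of $U_k$ for the chain started at $h$. Let $q_k\ge1/N$ be its probability. Stop at the first $K$ with $v_{K+1}=\partial$, so that $K\le N$.

For $1\le k\le K$, write $G_{kj}=G^{U_k}_{h\,v_j}$ and
$$\ell_k(z,w)=\sum_{j\le k}G_{kj}w_{v_j}+\sum_{i\notin U_k\cup\{v_{k+1}\}}Q^{U_k}_{hi}z_i.$$
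These linear forms have nonnegative coefficients. The most likely exit has been omitted, so
$$\text{the coefficients of } z \text{ in } \ell_k \text{ sum to at most } 1-1/N. \tag{5}$$
Set $z_\partial=0$. If $Mz+s=w$, then (1) gives
$$q_kz_{v_{k+1}}=z_h+\sum_{j\le k}G_{kj}s_{v_j}-\ell_k(z,w),\qquad 1\le k\le K. \tag{6}$$

Now let $g_1,\dots,g_N:\mathbb R\to\mathbb R$ be continuous and nondecreasing, and consider
$$Mz+g(z)=w,\qquad g(z)=(g_i(z_i))_{i\le N}. \tag{7}$$
This is (4) with $P=I-M$ and $\psi_i=(\mathrm{id}+g_i)^{-1}$, so it has a unique solution.

We treat (6) as a shooting problem. Guess a value $\theta$ for $z_h$, and compute the values that the later vertices would need:
$$\tau_1=\theta,\qquad q_k\tau_{k+1}=\theta+\sum_{j\le k}G_{kj}\,g_{v_j}(\tau_j)-\ell_k(z,w). \tag{8}$$
The last vertex is $\partial$, so the guess is consistent when $\tau_{K+1}=0$.

**Theorem 3 (Uniform contraction).** *The equation $\tau_{K+1}=0$ has a unique root $\theta=F_h(z,w)$. The map $F=(F_1,\dots,F_N)$ has the following properties:*

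*(i) it is nondecreasing in $z$ and in $w$;*

*(ii) the solution of (7) is a fixed point of $F(\cdot,w)$;*

*(iii) $\|F(z',w)-F(z,w)\|\le(1-1/N)\|z'-z\|$ for all $z,z',w$.*

*Proof.* By induction on $k$, each $\tau_k$ is continuous, nondecreasing in $\theta$, and nonincreasing in $(z,w)$. Since $q_K\le1$, the function $\tau_{K+1}$ grows in $\theta$ with slope at least one. This gives the unique root and part (i).

For part (ii), let $z$ solve (7) and take $\theta=z_h$. Comparing (8) with (6) for $s=g(z)$ gives $\tau_k=z_{v_k}$ for every $k$. In particular, $\tau_{K+1}=0$.

For part (iii), let $\theta=F_h(z,w)$ and $\theta'=\theta+(1-1/N)\|z'-z\|$. By (5),
$$\theta'-\ell_k(z',w)\ge\theta-\ell_k(z,w)\quad\text{for all }k.$$
Induction in (8) gives $\tau_k(\theta',z',w)\ge\tau_k(\theta,z,w)$. Thus $\tau_{K+1}(\theta',z',w)\ge0$, and so $F_h(z',w)\le\theta'$. Exchanging $z$ and $z'$ completes the proof. ∎

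### Removing negative weights on one scalar

Finding the root by bisection requires a circuit that takes $\theta$ as an input. The next lemma makes such a circuit monotone.

**Lemma 4 (Carrying a grid value).** *Let $f(\theta,\xi)\in[0,1]$ be the last unit of a feedforward network of size $m$ without pooling. Assume that all its weights are nonnegative, except possibly those on the scalar input $\theta$. Fix a bounded set of inputs and a grid $\theta_0+\lambda\mathbb Z$. Then a monotone circuit of size $m+O(1)$ computes $\theta+\lambda f(\theta,\xi)$ at all these inputs with $\theta$ on the grid.*

*Proof.* An increasing affine change of variables reduces to the grid $\mathbb Z$. Write the units as $a_j=\sigma_j(p_j)$, where
$$p_j=\sum_{i<j}\omega_{ji}a_i+\omega_{j0}\theta+\beta_j(\xi)$$
and $\beta_j$ is affine and nondecreasing. Let $S>0$ bound all $|p_j|$ on the input set.

We compute $\hat a_j=\theta+\kappa_ja_j$ for small constants $\kappa_j>0$, chosen in order. We have
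$$\theta+\kappa_jp_j=\sum_{i<j}\frac{\kappa_j\omega_{ji}}{\kappa_i}\hat a_i+\kappa_j\beta_j(\xi)+\Big(1+\kappa_j\omega_{j0}-\sum_{i<j}\frac{\kappa_j\omega_{ji}}{\kappa_i}\Big)\theta.$$
Choose $\kappa_j$ so that the last coefficient is nonnegative and $\kappa_j\max(S,|\sigma_j(\pm S)|)\le1/4$. Define
$$\hat\sigma_j(k+t)=k+\kappa_j\sigma_j(t/\kappa_j)\qquad(k\in\mathbb Z,\ |t|\le\kappa_jS),$$
and interpolate linearly between these windows. This function is nondecreasing and Lipschitz. For integer $\theta$, it maps $\theta+\kappa_jp_j$ to $\hat a_j$.

Finally, apply the nondecreasing Lipschitz function $k+t\mapsto k+\min(1,t/\kappa_m)$, where $k\in\mathbb Z$ and $0\le t<1$. It maps $\hat a_m$ to $\theta+f$. ∎

### Following the chain with little memory

An *observer* follows the Markov chain of $M$ through a finite set of configurations. Each configuration $\alpha$ has a position $v(\alpha)$ and a set $U(\alpha)\ni v(\alpha)$. For each vertex $h$ there is an initial configuration with position $h$.

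In one *move*, the chain runs from $v(\alpha)$ until it leaves $U(\alpha)$. If it arrives at $\partial$, the run ends. If it arrives at $j\neq\partial$, the observer enters a configuration $\alpha j$ with position $j$. We require that, in every run, $U(\alpha)$ contains only present and past positions of that run. The observer therefore never skips the first visit to a vertex.

**Lemma 5 (A small, fast observer).** *For $N\ge2$, there is an observer with $N^{O(\log N)}$ configurations whose runs have $N^{O(\log N)}$ moves in expectation.*

*Proof.* We first construct sets $\{1,\dots,N\}=V_0\supset V_1\supset\dots\supset V_d=\emptyset$. For $h\in V_l$, let $\pi(h,\cdot)$ be the distribution of the first vertex of $(V_l\setminus\{h\})\cup\{\partial\}$ visited from $h$. Put each element of $V_l$ in a set $X$ independently with probability $1/4$, and let
$$X'=\{h\in X:\pi(h,X)\le1/2\}.$$
Markov's inequality gives $\mathbb E|X'|\ge|V_l|/8$. Fix an outcome with $|X'|\ge|V_l|/8$ and set $V_{l+1}=V_l\setminus X'$. Then $d=O(\log N)$.

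Next we define procedures $\Pi_l$ that follow the chain until it is first in $V_l\cup\{\partial\}$. A call skips only vertices that have already been positions within that call. Hence every vertex visited before the call ends occurs in it as a position.

The procedure $\Pi_0$ makes no move. The procedure $\Pi_{l+1}$ first calls $\Pi_l$. Then, as long as the current vertex $h$ lies in $V_l\setminus V_{l+1}$, it performs an *escape*, which follows the chain from $h$ to $(V_l\setminus\{h\})\cup\{\partial\}$. By the choice of $X'$, there are at most two escapes in expectation.

To define an escape, call the path from $h$ up to its first positive time in $V_l\cup\{\partial\}$ an *excursion*. List the vertices of $V_0\setminus V_l$ as $j_1,j_2,\dots$, by nonincreasing probability of being visited in an excursion. Start with $k=0$ and repeat the following round.

1. Make one move from $h$ with $U=\{h,j_1,\dots,j_k\}$.
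2. Call $\Pi_l$, and record whether $j_{k+1}$ occurs as a position.
3. If the call does not end at $h$, the escape is over. Otherwise, increase $k$ by one if $j_{k+1}$ occurred.

A round skips the excursions that stay in $U$, and completes the first one that does not. An excursion leaves $U$ exactly when it visits some $j_i$ with $i>k$, or does not end at $h$. This is a union of at most $N$ events. The largest of their probabilities belongs either to visiting $j_{k+1}$ or to not ending at $h$. Each round therefore increases $k$ or ends the escape with probability at least $1/N$. So an escape has at most $N^2$ rounds in expectation.

Let $E_l$ be the largest expected number of moves of $\Pi_l$ over all starting vertices. The strong Markov property gives
$$E_{l+1}\le E_l+2N^2(1+E_l),$$
and hence $E_d=N^{O(\log N)}$. A configuration of $\Pi_d$ consists of the position and, at each level, at most one triple formed by $h$, $k$ and the recorded bit. There are at most $N(2N^2+1)^d$ configurations. ∎

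### Proof of Theorem 2

By Lemma 1, it suffices to approximate $z^*$ on $W$ by monotone circuits. Put $p=Pz^*+w$ and $s=p-\Psi(p)$, so that $Mz^*+s=w$.

**Preparation for parts (i) and (ii).** We first pass to an equation of the form (7). Choose $S$ with $\|p\|\le S$ for all $w\in W$, and define
$$\pi_i(t)=\max\big(\{-S\}\cup\{r\in[-S,S]:\psi_i(r)\le t\}\big),\qquad \gamma_i(t)=\pi_i(t)-\psi_i(\pi_i(t)).$$
Both $\pi_i$ and $r\mapsto r-\psi_i(r)$ are nondecreasing, so $\gamma_i$ is nondecreasing. Moreover, $\gamma_i(t)\le s_i$ for $t<z_i^*$, and $\gamma_i(t)\ge s_i$ for $t\ge z_i^*$.

Let $\delta=\varepsilon/8$. Let $g_i$ interpolate $\gamma_i$ linearly at the multiples of $\delta$ in $[-R-2\delta,R+2\delta]$, and extend it by constants. It has $O(\Lambda)$ pieces and satisfies
$$g_i(z_i^*-2\delta)\le s_i\le g_i(z_i^*+2\delta).$$

Let $\tilde z$ solve (7) for this $g$. Suppose that the largest entry of $\tilde z-z^*$, at index $i$, exceeds $2\delta$. Dominance gives $(M(\tilde z-z^*))_i>0$, and also $g_i(\tilde z_i)\ge s_i$. This contradicts $M\tilde z+g(\tilde z)=Mz^*+s$. The smallest entry is treated in the same way, so
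$$\|\tilde z-z^*\|\le\varepsilon/4. \tag{9}$$

Let $F$ be the map of Theorem 3 and set $\lambda_0=\varepsilon/(4N)$. A *sweep* is a monotone circuit that approximates $F(z,w)$ within $\lambda_0$ whenever $w\in W$, $\|z\|\le4R$ and $\|F(z,w)\|\le4R$.

Iterate a sweep from $z^0=0$, and let $e_t=\|z^t-\tilde z\|$. We have $e_0=\|\tilde z\|\le2R$. If $e_t\le2R$, the sweep's guarantee applies and gives
$$e_{t+1}\le(1-1/N)e_t+\lambda_0\le2R.$$
After $T=\lceil N\ln(4\Lambda)\rceil$ sweeps, $e_T\le2Re^{-T/N}+N\lambda_0\le3\varepsilon/4$. Together with (9), this is the required accuracy.

It remains to build a sweep. Fix $h$, and for $\lambda>0$ define
$$f_\lambda(\theta,z,w)=\min\big(1,\max(0,-\tau_{K+1}/\lambda)\big).$$
The slope bound in the proof of Theorem 3 gives
$$f_\lambda=0\ \text{ if }\theta\ge F_h,\qquad f_\lambda=1\ \text{ if }\theta\le F_h-\lambda. \tag{10}$$
With $\nu_k=-\tau_k$ and $\check g_i(t)=-g_i(-t)$, recursion (8) reads
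$$\nu_1=-\theta,\qquad q_k\nu_{k+1}=\ell_k(z,w)+\sum_{j\le k}G_{kj}\check g_{v_j}(\nu_j)-\theta.$$
Each $\check g_i$ is nondecreasing and Lipschitz. So $f_\lambda$ is computed by $O(N)$ units whose only negative weights are on $\theta$.

**Part (i).** Each $\check g_i$ is a constant plus a nonnegative combination of $O(\Lambda)$ functions $\min(t_2,\max(t_1,\cdot))$. For constant $\theta$, the function $f_{\lambda_0}$ is therefore a monotone ReLU circuit of size $O(N\Lambda)$. With $J=\lceil4R/\lambda_0\rceil$, compute
$$-J\lambda_0+\lambda_0\sum_{j=-J}^{J-1}f_{\lambda_0}(j\lambda_0,z,w).$$
By (10), this number lies in the same grid cell as $F_h$. Doing this for every $h$ gives a sweep of size $O(N^3\Lambda^2)$. Composing $T$ sweeps proves part (i).

**Part (ii).** Apply Lemma 4 to $f_\lambda$ on the set $|\theta|\le9R$, $\|z\|\le4R$, $w\in W$. For any grid of mesh $\lambda\le R$, we obtain a monotone circuit of size $O(N)$ that maps each grid point $\theta$ in this set to $\theta+\lambda f_\lambda-\lambda/2$. By (10), it raises grid points $\theta\le F_h-\lambda$ by $\lambda/2$, and lowers grid points $\theta\ge F_h$ by $\lambda/2$.

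Compose six of these circuits, alternating between the grids $\lambda\mathbb Z$ and $\lambda(\mathbb Z+\frac12)$. Suppose that a real input $t$ satisfies $|t-F_h|\le4\lambda$. Choose $t_-,t_+\in\lambda\mathbb Z$ with
$$F_h-5\lambda\le t_-\le F_h-4\lambda,\qquad F_h+4\lambda\le t_+\le F_h+5\lambda.$$
The composition maps $t_-$ to $t_-+3\lambda$ and $t_+$ to $t_+-3\lambda$. It is nondecreasing on all of $\mathbb R$, so it maps $t$ to within $2\lambda$ of $F_h$.

Start from $t=0$ and $\lambda=R$, and halve $\lambda$ after each six steps. Accuracy $\lambda_0$ is reached after $O(\log(N\Lambda))$ steps. This gives a sweep of size $O(N^2\log(N\Lambda))$, and proves part (ii).

**Part (iii).** Now $\psi_i(t)=\mathrm{op}_i(t,0)$, where $\mathrm{op}_i=\max$ for $i\le n$ and $\mathrm{op}_i=\min$ for $i>n$. At a max vertex, $z_i^*\ge0\ge s_i$. At a min vertex, $z_i^*\le0\le s_i$. In both cases, $z_i^*s_i=0$.

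Use the greedy order from $h$, put $\ell_0=0$ and $q_0=1$, and define
$$t_{K+1}=\ell_K,\qquad t_k=\mathrm{op}_{v_k}(\ell_{k-1},t_{k+1})\quad(k=K,\dots,1),\qquad H_h(z,w)=t_1. \tag{11}$$
The map $H$ is a monotone circuit of size $O(N^2)$. By (5), it contracts in $z$ with factor $1-1/N$.

We claim that $H(z^*,w)=z^*$. By (6), for $0\le k\le K$,
$$\ell_k(z^*,w)=z_h^*+\sum_{j\le k}G_{kj}s_{v_j}-q_kz^*_{v_{k+1}}.$$
Let $k'$ be the first index with $s_{v_{k'}}>0$, or $K+1$ if there is none. Then $v_{k'}$ is a min vertex or $\partial$, and $z^*_{v_{k'}}=0$. Hence $t_{k'}\le\ell_{k'-1}\le z_h^*$. For each max vertex $v_k$ with $k<k'$, we also have $\ell_{k-1}\le z_h^*$. Backward induction gives $t_1\le z_h^*$. Reversing all signs gives $t_1\ge z_h^*$, which proves the claim.

Thus $\lceil N\ln\Lambda\rceil$ iterations of $H$ from zero approximate $z^*$ within $\varepsilon$.

**Part (iv).** Take the observer of Lemma 5. For a configuration $\alpha$ with position $v$ and set $U$, define ReLU units
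$$a^0_\alpha=z_v,\qquad a^{t+1}_\alpha=\psi_v\Big(\sum_{j\in U}G^U_{vj}w_j+\sum_{j\notin U}Q^U_{vj}\,a^t_{\alpha j}\Big).$$
All weights are nonnegative. By induction, the Lipschitz constant of $a^t_\alpha$ in $z$ is at most the probability that a run from $\alpha$ survives $t$ moves. By Markov's inequality, some $t=N^{O(\log N)}$ makes this at most $1/2$ for all initial configurations. Let $H'_h(z,w)$ be this unit for the initial configuration at $h$.

We claim that $H'(z^*,w)=z^*$. Call $\alpha$ *safe* if it is reached by a run whose earlier positions $j$ all have $s_j\le0$. We show by induction on $t$ that $a^t_\alpha\le z_v^*$ for safe $\alpha$ when $z=z^*$. The case $t=0$ is an equality.

If $s_v>0$, then $v$ is a min vertex and $a_\alpha^{t+1}\le0=z_v^*$. Otherwise $s\le0$ on all of $U$, because $U$ consists of positions of the run, and every successor of $\alpha$ is safe. By the induction hypothesis and (1), the argument of $\psi_v$ is at most
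$$z_v^*+\sum_{j\in U}G^U_{vj}s_j\le z_v^*.$$
Since $\psi_v(z_v^*)=z_v^*$, the induction is complete.

Initial configurations are safe, so $H'(z^*,w)\le z^*$. Reversing all signs gives equality. Thus $\lceil\log_2\Lambda\rceil$ iterations of $H'$ from zero suffice. ∎

**Remark.**

(i) For ReLU activations, the hypothesis covers every $A$ whose embedded equation is uniquely solvable for all pairs of bias vectors. Unique solvability forces $M$, formed with $D=I$, to have positive principal minors. Its off-diagonal entries are nonpositive, so $M(\zeta_1,\zeta_2)>0$ for some $\zeta_1,\zeta_2>0$ (Cottle et al., 1992, Chapter 3). Then $\eta=\zeta_1+\zeta_2$ satisfies $\mu_\eta(A)<1$.

(ii) A power of $\Lambda$ is necessary in Theorem 2(i). Take a neuron $x=\phi(u)$ with $\phi(t)=t^2/2$ on $[0,1]$, and the boxes $[0,t]$. In a ReLU network of size $m$, each endpoint of each pre-activation interval is monotone in $t$. The upper output bound therefore has at most $2m+1$ affine pieces, which forces $m=\Omega(\varepsilon^{-1/2})$.

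(iii) Theorem 2(iii) also preserves the Lipschitz certificate. By (1) with $z=\mathbf 1$, the coefficients of $\ell_k$ in the variables $(z,w/(1-\mu))$ sum to at most one. Multiplying the constants layer by layer gives the bound $\|[\eta]^{-1}B\|/(1-\mu)$ from input to state. This is no larger than the bound of Jafarpour et al. (2021).

(iv) The weights of our networks can be large when $\mu$ is close to one. The activations in Theorem 2(ii) are tailored to the given network. This freedom does not make the statement automatic: monotone circuits with arbitrary real gates still obey exponential lower bounds (Pudlák, 1997; Haken and Cook, 1999).

### Certified classification

For a box with label $i$, let $E$ have the rows $e_i^{\mathsf T}-e_j^{\mathsf T}$, $j\ne i$. The relative classifier test of Jafarpour et al. (2022) certifies the box when the margin
$$\Delta=\min_j\big((EC)^+\underline x+(EC)^-\overline x+Ec\big)_j$$
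is positive.

**Corollary 6 (Transfer of certified margins).** *Append the layer $x\mapsto ECx+Ec$ to any network of Theorem 2. On every box in $\mathcal B$, its IBP margin differs from $\Delta$ by at most $2\varepsilon\|C[\eta]\|$. In particular, it certifies every box with $\Delta>2\varepsilon\|C[\eta]\|$.*

*Proof.* Each endpoint of state coordinate $j$ changes by at most $\varepsilon\eta_j$. Every entry of $|EC|\eta$ is at most $2\|C[\eta]\|$. ∎

The same feedforward network serves all test points and all perturbation radii represented in $\mathcal B$.

## 5 Theoretical comparisons

**Method 1: Unrolling.** If $A$ has a nonnegative diagonal, IBP on the truncated iteration of (2) converges to (3). The resulting size bound is $O(n\log\Lambda/(1-\mu))$, which is unbounded for fixed $n$ and $\Lambda$.

**Method 2: Certified universal approximation.** The construction of Baader et al. (2020) approximates the exact range on every box. Its size is exponential in the input dimension.

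**Method 3: Greedy shooting.** The sizes in Theorem 2 depend on neither the contraction rate nor the input dimension.

### 5.1 A simple example

Take ReLU activations, $b=0$, and
$$A=\begin{bmatrix}0&a\\a&0\end{bmatrix},\qquad B=(1-a)I_2,\qquad a=1-2^{-k},\quad k\ge2.$$
At $u=(1,1)$ the equilibrium is $(1,1)$. After $t$ unrolled layers from zero, both coordinates equal $1-a^t$. Error at most $1/2$ therefore requires at least $2^{k-1}$ layers.

The greedy order from vertex 1 is $1,2,\partial$, and (11) gives
$$x_1=\max\Big(0,\ (1-a)u_1,\ \frac{u_1+au_2}{1+a}\Big).$$
Here one application of $H$ gives the exact certificate for every $k$.

## 6 Conclusions

For networks with scalar activations and $\mu_\eta(A)<1$, mixed monotone certificates and feedforward interval bounds have the same power, up to the size and accuracy bounds of Theorem 2. Size lower bounds for IBP-certified networks therefore transfer to this class. The result leaves room for polynomial savings from feedback, and for benefits in training and generalization.

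One case is not fully settled. When both networks use only ReLU units, we obtain either polynomial dependence on $n$ or logarithmic dependence on $\Lambda$. An observer of polynomial size and duration in Lemma 5 would give both at once. Our arguments also do not cover pooling inside the feedback loop.
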